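# MEDIAN SPLINES FOR INTEGRATED GRID DATA: NEARLY MINIMAX $L_1$ RATES UP TO DIMENSION SIX

Claude

*Autonomous unpublished manuscript*

Portnoy proposed estimating a jump function by integrating the data, fitting a median smoothing spline and differentiating. On a $d$-dimensional grid of $n$ points, this minimizes a Kantorovich (Wasserstein-1) distance to the data plus a total variation penalty. The noise alone has Kantorovich norm of order at least $n^{-1/d}$. For $d\ge3$ we show that the criterion grows quadratically far below this level. The errors are independent and symmetric, from a class containing the normal, Laplace and logistic laws. Up to logarithms, the suitably tuned estimator attains the minimax $L_1$ rate $n^{-1/(d+2)}$ over total variation balls when $d\le6$. For $d\ge7$ its rate is $n^{-3/(4d)}$, and no smoothing parameter that is a power of $n$ does better. With such parameters and $d\ge 3$, least squares and median fits to the unintegrated data do no better than $n^{-1/(2d)}$. We also show that minimum Kantorovich distance estimates in smooth, regularly identified parametric regression models converge at rate $n^{-1/2}$, up to logarithms, in every dimension $d\ge3$.

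*AMS subject classifications.* 62G08, 62G20, 49Q22.

*Key words and phrases.* Nonparametric regression, jump functions, total variation, optimal transport, rates of convergence.

**1. Introduction.** The quantile smoothing splines of Koenker, Ng and Portnoy (1994) balance an $L_1$ measure of fit against the total variation of the derivative. They are piecewise linear, so their derivatives are step functions. In the last section of his study of their local behavior, Portnoy (1997) turned this into a method for estimating jump functions: form partial sums of the responses, fit a median smoothing spline to the sums and report its derivative. He supported the method with examples and left its theory open. A basic question is whether anything is gained by integrating first. We show that in three or more dimensions the gain in worst-case $L_1$ error is a power of $n$.

To describe the method, divide $[0,1]^d$ into $n=m^d$ equal cells, with $m$ a power of 2. An *array* is a function that is constant on each cell. We observe

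$$Y_i=g_0(i)+U_i,\qquad i\in\{1,\dots,m\}^d. \tag{1.1}$$

The errors satisfy the following condition.

**F.** $U_i=\Lambda_i(Z_i)$, where the $Z_i$ are independent standard normal variables and the $\Lambda_i$ are odd $C^1$ functions with $c_0^{-1}\le\Lambda_i'(z)\le c_0(1+|z|)$.

This covers normal, Laplace and logistic errors whose scales vary arbitrarily between two positive constants. Roughness is measured by

$$V_k(g)=\frac{m^k}{n}\sum_{|\alpha|=k}\sum_i|\Delta^\alpha g(i)|,$$

where $\Delta^\alpha$ is a mixed difference, summed wherever it is defined. Thus $V_1$ is total variation.

To integrate the data, take a vector field $\mathbf S$ with $\operatorname{div}\mathbf S=Y$; integration along one axis provides one. Fit a field $\mathbf H$, whose divergence is an array, by minimizing $\int|\mathbf S-\mathbf H|+\lambda V_k(\operatorname{div}\mathbf H)$. Then report $\operatorname{div}\mathbf H$. For $d=k=1$ this is Portnoy's proposal, with the sum over design points replaced by an integral. The field can be eliminated by the standard duality

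$$\|u\|_W\equiv\inf_{\operatorname{div}\mathbf j=u}\int|\mathbf j|=\max\Big\{\int\varphi u:\ \operatorname{Lip}\varphi\le1,\ \varphi=0\text{ on }\partial[0,1]^d\Big\}. \tag{1.2}$$

This is the Kantorovich norm, with transport to the boundary allowed. We define $\hat g$ to be any array minimizing

$$\|Y-g\|_W+\lambda V_k(g). \tag{1.3}$$

The difficulty is that $\|U\|_W$ has order at least $n^{-1/d}$, and for $d\ge3$ most of it comes from transport between nearby cells. The triangle inequality cannot bound $\|\hat g-g_0\|_W$ by anything smaller. For $k=1$ it leads only to the $L_1$ rate $n^{-1/(2d)}$.

Ordinary median regression suggests that this is too pessimistic. There too the fit at the truth is large, but the errors make it locally quadratic. We prove a corresponding property of (1.2). It follows that, under F, with $V_1(g_0)$ bounded and a suitable $\lambda$,

$$\|\hat g-g_0\|_1\le(\log n)^C\max\{n^{-1/(d+2)},\,n^{-3/(4d)}\} \tag{1.4}$$

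with high probability. The first term is the minimax rate for normal errors, and it dominates when $d\le6$. For $d\ge7$ the second term cannot be improved by any $\lambda$ outside a window of polylogarithmic width. With the same proviso, fitting the unintegrated data gives no better than $n^{-1/(2d)}$ when $d\ge3$. For general $k$ the critical dimension is $2k+4$.

Criteria like (1.3) have appeared elsewhere. The closest is the imaging model of Lellmann, Lorenz, Schönlieb and Valkonen (2014), which bounds $|\varphi|$ instead of imposing a boundary condition; their analysis is deterministic. Métivier et al. (2016) use such a fit in seismic inversion. For i.i.d. samples, minimum Kantorovich estimates were studied by Bassetti, Bodini and Regazzini (2006) and by Bernton et al. (2019). The latter obtain the root-$n$ rate on the line and ask whether it survives in higher dimensions. Theorem 5.3 answers the analogous question for model (1.1), up to logarithms. We know of no earlier general bound below $n^{-1/d}$ for an unsmoothed Kantorovich fit.

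More is known for quadratic transport cost, where the Monge–Ampère equation can be linearized; see Caracciolo et al. (2014), Goldman, Huesmann and Otto (2021) and González-Sanz, Mordant and Sheng (2026). The cost in (1.2) is not strictly convex, and its curvature has to come from the noise.

The least squares fit of Rudin, Osher and Fatemi (1992) is nearly minimax in *squared* error [Hütter and Rigollet (2016); Sadhanala, Wang and Tibshirani (2016)]. Our comparison concerns $L_1$ error. The optimal $L_1$ rate can also be reached by other methods, such as local averaging or, up to logarithms, the multiscale constraint of del Álamo, Li and Munk (2021).

Section 2 gives two deterministic inequalities for the fit. Section 3 bounds the maximizer in (1.2) when $u$ is noise; this function plays the role of the signs of the errors. Section 4 combines these results into a quadratic lower bound for the fit, and Section 5 derives the rates.

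Throughout, $n$ is large, $L=\log n$, and $a\lesssim b$ means $a\le L^Cb$. Constants depend only on $d$, $c_0$ and the fixed parameters of each statement.

**2. Two inequalities for the fit.** In the proofs, length is measured in cells. The domain is $\Omega=(0,m)^d$, the cells $Q_i$ are open unit cubes, and the tiling is continued outside $\Omega$. Write $\langle f,u\rangle=\int fu$ and $|u|_1=\sum|u_i|=n\|u\|_1$. Call a function on $\mathbf R^d$ *admissible* if it is 1-Lipschitz and vanishes outside $\Omega$. Put

$$N(u)=\max_{\chi\text{ admissible}}\langle\chi,u\rangle=nm\|u\|_W,\qquad G(\chi;u)=N(u)-\langle\chi,u\rangle .$$

A maximizer is called a *potential* of $u$.

By the Kantorovich–Rubinstein theorem, the least cost of coupling two measures of equal mass on a compact metric space equals the largest difference of their integrals over 1-Lipschitz functions [see Santambrogio (2015)]. Apply this to $\bar\Omega$ with the boundary collapsed to one point, which absorbs any imbalance. We obtain an *optimal plan* for $u$. This is a measure $\pi$ on pairs $(x,y)\in\bar\Omega^2$, not both on $\partial\Omega$, whose marginals restricted to $\Omega$ are $u^+$ and $u^-$, and for which $\int|x-y|\,d\pi=N(u)$. For admissible $\chi$,

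$$G(\chi;u)=\int\gamma_\chi\,d\pi,\qquad \gamma_\chi(x,y)=|x-y|-\chi(x)+\chi(y)\ge0. \tag{2.1}$$

Let $G_i$ be the part of this integral from pairs with an endpoint in $Q_i$, so that $\sum G_i\le2G(\chi;u)$.

Let $r(x)$ be the distance from $x$ to the boundary of its cell, and let $e=(x-y)/|x-y|$. An array has one sign on each cell, so $|x-y|\ge r(x)$ for $\pi$-almost every pair with $x\in\Omega$. Since $\chi(x+\xi)\le\chi(y)+|x-y+\xi|$,

$$\chi(x+\xi)-\chi(x)\le\gamma_\chi(x,y)+e\cdot\xi+\frac{|\xi|^2}{2r(x)}. \tag{2.2}$$

A change of signs gives the corresponding inequality at $y$. If $\varphi$ is a potential of $u$, then $\gamma_\varphi=0$ almost everywhere. Hence $e=\nabla\varphi$ at almost every endpoint in $\Omega$.

For such a $\varphi$, let $T_\xi(x)=\varphi(x+\xi)-\varphi(x)-\nabla\varphi(x)\cdot\xi$. For $0<\eta\le1$, let $\xi$ run over the $2d$ vectors of length $\eta$ parallel to the axes, and put

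$$\omega_\eta(x)=\min\Big\{1,\ \frac{\eta}{r(x)}+\frac1\eta\sum_\xi|T_\xi(x)|\Big\}.$$

We claim that

$$\int_{Q_i}\omega_\eta\le C\eta\log(2/\eta)\qquad\text{if }u_i\ne0. \tag{2.3}$$

Suppose $u_i>0$. By (2.2), $T_\xi\le\eta^2/(2r)$, and so $|T_\xi|\le\eta^2/r-T_\xi$. The sum $T_\xi+T_{-\xi}$ is a second difference of $\varphi$. Its integral over the cube $Q_i\cap\{r>\eta\}$ telescopes and is at most $2\eta^2$ in absolute value. The integral of $1/r$ over this cube is at most $C\log(2/\eta)$, and the rest of $Q_i$ has volume at most $2d\eta$. This proves (2.3); negative cells are treated in the same way.

The first inequality says that a nearly optimal function differs from a potential by a nearly flat function.

**LEMMA 2.1.** *Let $\varphi$ be a potential of an array $u$, let $\chi$ be admissible and put $v=\chi-\varphi$. Let $a_i=\min(1,|u_i|)$ for cells in $\Omega$ and $a_i=1$ for other cells. Define $o_{ij}=\int_{Q_i}\int_{Q_j}|v(x)-v(y)|\,dy\,dx$. Then, summing over equal or adjacent cells,*

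$$\sum\min(a_i,a_j)\,o_{ij}^2\lesssim G(\chi;u)+n^{-3}.$$

PROOF. Suppose $u_i>0$. By (2.2), and because $v$ is 2-Lipschitz,
$$(v(x+\xi)-v(x))^+\le\gamma_\chi(x,y)+2\eta\,\omega_\eta(x).$$
Integrate against $\pi$ over $x\in Q_i$ and use (2.3). The negative part of the increment for $\xi$ at $x$ is the positive part of the increment for $-\xi$ at $x+\xi$. Shifting the domain of integration costs at most $2\eta^2$. Therefore

$$\int_{Q_i}|v(x+\xi)-v(x)|\,dx\le2G_i/a_i+C\eta^2\log(2/\eta).$$

The same bound holds for negative cells. It holds with $G_i=0$ for cells outside $\Omega$, where $v$ vanishes.

Pairs with $\min(a_i,a_j)=0$ contribute nothing. For the others put $A=(G_i+G_j)/\min(a_i,a_j)$, and take $\eta=1/l$ with $l$ an integer. Apply the discrete $\ell_1$ Poincaré inequality on a grid of mesh $\eta$ in $Q_i\cup Q_j$, and average over translates of the grid. Since $v$ is Lipschitz, this gives
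$$o_{ij}\le C\{lA+l^{-1}\log(2l)\}.$$
If $A\le1$, the choice $l=\lceil(A+n^{-4})^{-1/2}\rceil$ yields $o_{ij}^2\lesssim A+n^{-4}$. If $A>1$, this follows from $o_{ij}\le C$. Now sum over the $O(n)$ pairs that meet $\Omega$. □

The second inequality says that a perturbation of the data must move the fit away from its tangent plane. For a potential $\varphi$, define

$$D(x)=\sup_y\{|\varphi(x)-\varphi(y)|-\tfrac14|x-y|\},\qquad D_i=1+\sup_{Q_i}D. \tag{2.4}$$

The function $D$ is 2-Lipschitz, and $0\le D\le2\|\varphi\|_\infty$.

**LEMMA 2.2.** *Let $u$ and $\delta$ be arrays, let $\varphi$ be a potential of $u$, and put $G=N(u+\delta)-N(u)-\langle\varphi,\delta\rangle$. For $1/n\le t\le1$,*

$$N(\delta)\lesssim\frac Gt+t\sum_i|u_i|D_i^2+\sum_i|\delta_i|D_i .$$

PROOF. Let $\zeta$ be a potential of $\delta$. We modify it so that it is constant along the segments on which $u$ is transported.

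For $f\ge0$, let $f_*(x)=\inf_y\{f(y)+|x-y|/4\}$. The function $\bar\varphi=(\varphi^+)_*-(\varphi^-)_*$ is $\frac12$-Lipschitz, vanishes outside $\Omega$ and satisfies $|\varphi-\bar\varphi|\le D$. Given a height $z$ and a vector $e$ with $|e|\le1$, the equation
$$\tau+\bar\varphi(x-\tau e)=z$$
has a unique solution $\tau$, because the left side has slope at least $\frac12$. Put $P(x,z,e)=x-\tau e$. The slope bound also gives

$$\begin{aligned}
|P(x,z,e)-x|&\le2|z-\bar\varphi(x)|,\\
|P(x,z,e)-P(x,z',e)|&\le2|z-z'|,\\
|P(x,z,e)-P(x,z,e')|&\le4|z-\bar\varphi(x)|\,|e-e'|.
\end{aligned}$$

Moreover, $P(x-ae,z-a,e)=P(x,z,e)$ for every real $a$.

Define $\tilde\zeta(x)=\zeta(P(x,\varphi(x),\nabla\varphi(x)))$ almost everywhere in $\Omega$, so that $|\tilde\zeta-\zeta|\le2D$. On $\partial\Omega$ put $\tilde\zeta=0$. This equals $\zeta(P(x,\varphi(x),e))$ there for every $e$.

For a pair $(x,y)$ with direction $e$, we have $P(x,\varphi(x),e)=P(y,\varphi(y)-\gamma_\varphi(x,y),e)$. Hence

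$$|\tilde\zeta(x)-\tilde\zeta(y)|\le2\gamma_\varphi+4D(x)|\nabla\varphi(x)-e|+4D(y)|\nabla\varphi(y)-e|, \tag{2.5}$$

where the term for a boundary endpoint is omitted. The right side vanishes on an optimal plan for $u$. Thus $\langle\tilde\zeta,u\rangle=0$, and

$$N(\delta)=\langle\zeta,\delta\rangle\le\langle\tilde\zeta,u+\delta\rangle+2\sum|\delta_i|D_i .$$

To bound $\langle\tilde\zeta,u+\delta\rangle$, integrate (2.5) against an optimal plan for $u+\delta$. For this plan $\int\gamma_\varphi\,d\pi=G$. Applying (2.2) with $\chi=\varphi$ and the $2d$ vectors $\xi$ gives
$$|\nabla\varphi-e|\le C(\gamma_\varphi/\eta+\omega_\eta)$$
at either endpoint. Endpoints in $Q_i$ have density at most $|u_i|+|\delta_i|$.

If $tD_i\le1$, take $\eta=tD_i$ on $Q_i$. By (2.3) and $\omega_\eta\le1$, this cell contributes $\lesssim G_i/t+t|u_i|D_i^2+|\delta_i|D_i$. If $tD_i>1$, the same bound follows from $|\nabla\varphi-e|\le2$. Summing over cells completes the proof. □

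The regularity of transport directions behind (2.3) is familiar from Monge's problem; see Caffarelli, Feldman and McCann (2002).

**3. Size of the potential.** In this section and the next, $d\ge3$ and F holds. We use a strategy from stochastic homogenization [see Gloria and Otto (2011)]: a Poincaré inequality in the noise is combined with a bound on the response to a localized source. Lemma 2.1 degenerates where $U_i$ is near zero, so we need a Poincaré inequality with matching weights.

Let $K$ be the least power of 2 exceeding $L^4$, and call the dyadic cubes of side $K$ *blocks*. For a block $B\subset\Omega$ put $w_B=\min(1,\min_{i\in B}|U_i|)$, and write $w_i=w_B$ for $i\in B$. A cell of $\Omega$ is *weak* if $|U_i|<K^{-d}$.

Let $\mathcal A$ be the event that $\max|Z_i|\le L^2$, that no block has more than $K$ weak cells, and that every dyadic cube $S\subset\Omega$ of side $\sigma$ satisfies

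$$\sum_{B\subset S}\min(w_B^{-1},\sigma^d)\le CL^4\sigma^d\qquad\text{if }\sigma\ge K, \tag{3.1}$$

$$\Big|\sum_{i\in S}U_i\Big|\le CL^6\sigma^{d/2},\qquad\sum_{i\in S}w_i\ge\frac{\sigma^d}{CK^d}\qquad\text{if }\sigma\ge K^4. \tag{3.2}$$

Then $P(\mathcal A^c)\le e^{-L^3}$. Indeed, $P(|U_i|\le x)\le c_0x$, so a block has too many weak cells with probability at most $c_0^K/K!$. The sum in (3.1) has independent terms in $[0,\sigma^d]$ and mean at most $CL\sigma^d$, so Bernstein's inequality applies. The first part of (3.2) is Hoeffding's inequality, conditionally on the $|U_i|$. The second holds because each block independently has $w_B\ge(2c_0K^d)^{-1}$ with probability at least $\frac12$.

When $d=3$, the long waves of the noise must be removed. For dyadic $R\in[K^4,m]$ and $i$ in a dyadic cube $S$ of side $R$, put

$$\varepsilon^R_i=U_i-\beta_Sw_i,\qquad\beta_S=\frac{\sum_{j\in S}U_j}{\max(1,\sum_{j\in S}w_j)}.$$

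On $\mathcal A$, the array $\varepsilon^R$ sums to zero over each such cube, $|\beta_S|\le\frac12$, and $\|U-\varepsilon^R\|_\infty\lesssim R^{-3/2}$.

A *reference array* $\varepsilon$ means $U$ if $d\ge4$, and any $\varepsilon^R$ if $d=3$. It is an odd function of $Z$, and on $\mathcal A$ it satisfies $|U_i|/2\le|\varepsilon_i|\lesssim1$. Given a potential $\varphi$ of $\varepsilon$, define the seminorm

$$[\delta]=\sup_{\chi\text{ admissible}}\frac{|\langle\chi-\varphi,\delta\rangle|}{(G(\chi;\varepsilon)+1)^{1/2}} .$$

If $\chi$ is a potential of $\varepsilon+\delta$, then
$$0\le N(\varepsilon+\delta)-N(\varepsilon)-\langle\varphi,\delta\rangle=\langle\chi-\varphi,\delta\rangle-G(\chi;\varepsilon).$$
It follows that

$$N(\varepsilon+\delta)-N(\varepsilon)-\langle\varphi,\delta\rangle\le[\delta]^2+1,\qquad G(\chi;\varepsilon)\le[\delta]^2+1. \tag{3.3}$$

**LEMMA 3.1.** *Suppose $\mathcal A$ holds. Let $\varphi$ be a potential of a reference array $\varepsilon$, let $\chi$ be admissible, and let $v_B$ be the median of $v=\chi-\varphi$ on the block $B$. With $p=2d/(d-2)$, and $B\sim B'$ denoting adjacency,*

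$$\sum_{B\sim B'}(v_B-v_{B'})^2+\Big(\sum_B|v_B|^p\Big)^{2/p}+\sum_{B\subset\Omega}w_B\Big(\int_B|v-v_B|\Big)^2\lesssim G(\chi;\varepsilon)+n^{-3}. \tag{3.4}$$

*Furthermore, for dyadic $\sigma\in[K,m]$,*

$$[\delta]\lesssim\sigma^{1+d/2}\|\delta\|_\infty\quad\text{if $\delta$ is supported on one dyadic cube of side }\sigma, \tag{3.5}$$

$$[\delta]\lesssim\sigma n^{1/2}\|\delta\|_\infty\quad\text{if $\delta$ sums to zero on every dyadic cube of side }\sigma. \tag{3.6}$$

PROOF. Every cell of $B$ has $a_i\ge w_B/2$. Chaining the quantities $o_{ij}$ inside $B$ and applying Lemma 2.1 bounds the third sum in (3.4).

For the first sum, suppose $v_B\ge v_{B'}$. Take $X$ and $X'$ independent and uniform on $B$ and $B'$, and join their cells by changing one coordinate at a time. Each of the $d$ segments lies on a line chosen uniformly from $K^{d-1}$ lines. The path therefore meets a weak cell with probability at most $2dK^{2-d}\le\frac18$. With probability at least $\frac14$, both $v(X)\ge v_B$ and $v(X')\le v_{B'}$. Hence

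$$\tfrac18(v_B-v_{B'})\le E\big[|v(X)-v(X')|;\ \text{no weak cell on the path}\big]\le\sum o_{ij},$$

where the sum is over adjacent cells of $B\cup B'$ that are not weak. These have $a_i\ge K^{-d}/2$, so Lemma 2.1 applies again. The second term in (3.4) is bounded by the first, by the Sobolev inequality on $\mathbf Z^d$.

Let $v^\circ$ equal $v_B$ on each block $B$, and let $S$ be a dyadic cube of side $\sigma$. By (3.1), the number of blocks in $S$ with $w_B<\sigma^{-d}$ is $\lesssim1$. Also, $|v-v^\circ|\le CK$ everywhere. On the other blocks use the Cauchy–Schwarz inequality with (3.1) and (3.4). This gives

$$\int_S|v-v^\circ|\lesssim\sigma^{d/2}(G(\chi;\varepsilon)+1)^{1/2}.$$

To obtain (3.5), add Hölder's inequality for $\langle v^\circ,\delta\rangle$ with exponent $p$. To obtain (3.6), take $S=\Omega$ in the last display and apply the discrete Poincaré inequality to $v^\circ$ on each cube of side $\sigma$. □

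The next proof uses the rotation argument of Maurey and Pisier [Pisier (1986)], followed by the usual passage from a Poincaré inequality to moments [Aida and Stroock (1994)].

**LEMMA 3.2.** *Let $H(Z)$ be locally Lipschitz with polynomially bounded gradient. Let $\nabla_B$ be the gradient in the variables of the block $B$, and put $\Gamma=\sum_B(w_B+n^{-3})|\nabla_BH|^2$. Then, for $\nu\ge2$,*

$$(E|H-\operatorname{med}H|^\nu)^{1/\nu}\lesssim\nu\,(E\Gamma^{\nu/2})^{1/\nu}.$$

PROOF. We first show that $\operatorname{Var}H\lesssim E\Gamma$. Variances tensorize, so it suffices to treat one block. Put $\eta=n^{-3}$ and $W=w_B+\eta$. Let $Z'$ be an independent copy of $Z$, let $Z_\theta=Z\cos\theta+Z'\sin\theta$, and let $\dot Z_\theta$ be its derivative in $\theta$. By the Cauchy–Schwarz inequality,

$$(H(Z')-H(Z))^2\le\int_0^{\pi/2}W(Z_\theta)|\nabla H(Z_\theta)|^2|\dot Z_\theta|^2\,d\theta\ \int_0^{\pi/2}\frac{d\theta}{W(Z_\theta)} .$$

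Now $1/W(z)\le1+c_0\sum_{i\in B}(|z_i|+\eta)^{-1}$. The $i$th coordinate of $Z_\theta$ is a sinusoid with some amplitude $A_i$. The second integral is therefore at most $CL\sum_{i\in B}\{1+(A_i+\eta)^{-1}\}$.

For every $\theta$ we have $A_i\ge|\dot Z_{\theta,i}|$. Insert this bound under the first integral and take expectations. The vectors $Z_\theta$ and $\dot Z_\theta$ are independent and standard normal, and
$$E\Big[|\dot Z_\theta|^2\sum_{i\in B}\{1+(|\dot Z_{\theta,i}|+\eta)^{-1}\}\Big]\le CK^{2d}L .$$
The variance bound follows.

Let $X$ be the positive or the negative part of $H-\operatorname{med}H$. It vanishes with probability at least $\frac12$, so
$$EX^\nu\le2\operatorname{Var}(X^{\nu/2})\lesssim\nu^2E[X^{\nu-2}\Gamma].$$
Hölder's inequality finishes the proof. □

Fix $s>0$. For dyadic $\sigma\le m$, let $\mathcal P_\sigma$ consist of the arrays that, on each dyadic cube of side $\sigma$, are polynomials in $i$ of degree less than $s$. By equivalence of norms on polynomials, an orthonormal basis for these arrays on one cube is bounded by $C\sigma^{-d/2}$.

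**THEOREM 3.1.** *Assume* F. *With probability at least $1-1/n$, the event $\mathcal A$ occurs and the following statements hold.*

(i) *If $d\ge4$, every potential $\varphi$ of $U$ satisfies $\|\varphi\|_\infty\lesssim1$ and*

$$|\langle\varphi,q\rangle|\lesssim\sigma^{2-d/2}|q|_1\qquad\text{for all dyadic $\sigma\le m$ and }q\in\mathcal P_\sigma. \tag{3.7}$$

(ii) *If $d=3$, then for every dyadic $R\in[K^4,m]$, every potential $\varphi^R$ of $\varepsilon^R$ satisfies $\|\varphi^R\|_\infty\lesssim R^{1/2}$. Its numbers* (2.4) *satisfy $\sum_{Q_i\subset\Omega}D_i^2\lesssim n$.*

PROOF. Fix a nonrandom array $\zeta$, supported on a dyadic cube of side $\sigma\ge K$, with $|\zeta|\le\sigma^{-d/2}$. If $d\ge4$, put $\varepsilon=U$ and $\Theta=\sigma^2$. If $d=3$, take $\sigma=K$ and put $\varepsilon=\varepsilon^R$ and $\Theta=R^{1/2}$. The first three steps show that $|\langle\varphi,\zeta\rangle|\lesssim\Theta$ with high probability.

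(a) *Response to the source $\zeta$.* Work on $\mathcal A$. Let $\varphi$ and $\chi$ be potentials of $\varepsilon$ and $\varepsilon+\zeta$, and put $v=\chi-\varphi$. By (3.3) and (3.5), $G(\chi;\varepsilon)\lesssim\sigma^2$.

Following Stampacchia (1965), let $v^{(t)}$ be $v$ truncated to $[-t,t]$, where $t\ge1/n$. Both $\varphi+v^{(t)}$ and $\chi-v^{(t)}$ are admissible. Optimality of $\chi$ gives $\langle v^{(t)},\varepsilon+\zeta\rangle\ge0$, so

$$G(\varphi+v^{(t)};\varepsilon)=-\langle v^{(t)},\varepsilon\rangle\le\langle v^{(t)},\zeta\rangle\le t\sigma^{d/2}. \tag{3.8}$$

Medians commute with truncation. Applying (3.4) to $v^{(t)}$ and to $v$ gives

$$\#\{B:|v_B|\ge t\}\lesssim\min\{(\sigma^{d/2}/t)^{p/2},\ (\sigma/t)^p\}. \tag{3.9}$$

Suppose $d\ge4$, so that $p/2\le2<p$. Both terms in (3.9) equal $\sigma^d$ at $t=\sigma^{2-d/2}$. Hence $t^2$ times their minimum never exceeds $\sigma^4$. Summing over dyadic $t\in[1/n,m]$ gives $\sum v_B^2\lesssim\sigma^4$.

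Suppose $d=3$. Then the count in (3.9) is $\lesssim t^{-3}$, so $\sum_B(v_B-v_B^{(1/R)})^2\lesssim R$. Next apply (3.8) with $t=1/R$, (3.4) and the Poincaré inequality on each dyadic cube $S$ of side $R$. For suitable constants $c_S$,
$$\sum_S\sum_{B\subset S}(v_B^{(1/R)}-c_S)^2\lesssim R^2\cdot R^{-1}.$$

Let $\bar v_i=\int_{Q_i}v$. If $d\ge4$, put $\hat v_i=0$. If $d=3$, let $\hat v_i$ be the $w$-weighted mean of $\bar v$ over the cube $S$ containing $i$; this minimizes the weighted sum of squares on $S$. The preceding bounds and the third term of (3.4) show that, in both cases,

$$\sum_iw_i(\bar v_i-\hat v_i)^2\lesssim\Theta^2. \tag{3.10}$$

(b) *Concentration.* Let $H(Z)=N(\varepsilon+\zeta)-N(\varepsilon)$. Since $N$ is a maximum of linear functions, the gradient of $H$ is almost everywhere that of $\langle v,\varepsilon\rangle$ with $v$ held fixed. For $d\ge4$ this gives $\partial H/\partial U_i=\bar v_i$. For $d=3$ and $i\in B\subset S$, it gives on $\mathcal A$

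$$\frac{\partial H}{\partial U_i}=\bar v_i-\hat v_i-\beta_S\frac{\partial w_B}{\partial U_i}\sum_{j\in B}(\bar v_j-\hat v_j).$$

On $\mathcal A$ we have $\Lambda_i'(Z_i)\lesssim1$, and always $|v|\le m$ and $|\partial w_B/\partial U_i|\le1$. Thus (3.10) implies $\Gamma\lesssim\Theta^2$ on $\mathcal A$.

Off $\mathcal A$ we use $\Gamma\le n^C(1+|Z|)^C$. For $\nu=3L$ the contribution of $\mathcal A^c$ to $E\Gamma^{\nu/2}$ is negligible, because $P(\mathcal A^c)\le e^{-L^3}$. Lemma 3.2 and Markov's inequality give $|H-\operatorname{med}H|\lesssim\Theta$, except with probability $n^{-3}$.

(c) *Centering.* Since $\varepsilon$ is odd in $Z$, we have $H(-Z)=N(\varepsilon-\zeta)-N(\varepsilon)$. This has the same law as $H(Z)$. By (3.3) and (3.5),
$$0\le H(Z)+H(-Z)\lesssim\sigma^2\qquad\text{on }\mathcal A.$$
Hence $|\operatorname{med}H|\lesssim\Theta$. Every potential of $\varepsilon$ satisfies $-H(-Z)\le\langle\varphi,\zeta\rangle\le H(Z)$. So $|\langle\varphi,\zeta\rangle|\lesssim\Theta$, except with probability $2n^{-3}$.

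Take a union bound over the $O(nL)$ choices of cube, rescaled basis polynomial and $R$. Constant $\zeta$ on a block bounds the block averages of $\varphi$, and the Lipschitz property then bounds $\|\varphi\|_\infty$. For $d\ge4$ this also gives (3.7) when $\sigma<K$. When $\sigma\ge K$, expand $q$ in the orthonormal bases; the absolute coefficients sum to at most $C\sigma^{-d/2}|q|_1$.

(d) *The sum of the $D_i^2$ for $d=3$.* Fix a reference array $\varepsilon^h$, and let $D$ and $[\cdot]$ refer to $\varphi^h$. The difference $\varepsilon^R-\varepsilon^{2R}$ sums to zero on cubes of side $2R$ and is $\lesssim R^{-3/2}$. By (3.6),

$$[\varepsilon^R-\varepsilon^{2R}]\lesssim(n/R)^{1/2}. \tag{3.11}$$

For $R\le h$, telescoping and (3.3) give $G(\varphi^R;\varepsilon^h)\lesssim n/R$. Put $v=\varphi^R-\varphi^h$, and choose $1\le A\lesssim1$ so that $2\|\varphi^R\|_\infty\le AR^{1/2}$ for all $R$.

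Suppose $D(x)>AR^{1/2}$. Then some $y$, at distance $l>R^{1/2}\ge K^2$ from $x$, has $|v(x)-v(y)|>l/4$. Since $v$ is 2-Lipschitz, the values of $v^\circ$ on the balls of radius $l/32$ about $x$ and $y$ differ by at least $l/16$. The Poincaré inequality on a cube of side $Cl$ containing both balls gives
$$l^3\lesssim\sum(v_B-v_{B'})^2,$$
the sum being over adjacent blocks of that cube.

By the Vitali covering lemma and (3.4), the set $\{D>AR^{1/2}\}$ has volume $\lesssim n/R$. Also $D\le Ah^{1/2}$ everywhere. Summing over dyadic $R\in[K^4,h]$ gives $\int_\Omega D^2\lesssim n$. Since $D$ is Lipschitz, $\sum D_i^2\lesssim n$. □

REMARK. On an optimal plan, $|x-y|=\varphi(x)-\varphi(y)$. So for $d\ge4$, with high probability, optimal transport of the noise moves no mass farther than a polylogarithmic number of cells.

**4. Growth of the fit.** Let $E_\sigma(g)=\min\{|g-q|_1:q\in\mathcal P_\sigma\}$, and measure smoothness by

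$$J_s(g)=\max_{\sigma\text{ dyadic}}\ (m/\sigma)^s\,E_\sigma(g)/n .$$

This seminorm is bounded on the grid values of a Hölder ball of order $s$. Applying the discrete $\ell_1$ Poincaré inequality $k$ times on each cube shows that $J_k\le CV_k$.

For $q\in\mathcal P_\sigma$ there is an admissible $\chi$ with $|\chi|\le\sigma$ and $\langle\chi,q\rangle\ge\sigma|q|_1/C$. For large $\sigma$, multiply the normalized polynomial on each cube by a tent function. For bounded $\sigma$, put a tent with the sign of $q$ on each cell. Taking $q$ to be a best approximation to $\delta$ gives, in any dimension,

$$|\delta|_1\le C\{N(\delta)/\sigma+E_\sigma(\delta)\}. \tag{4.1}$$

With $b=\sigma/m$, this implies

$$\|\delta\|_1\le C\{\|\delta\|_W/b+b^sJ_s(\delta)\}. \tag{4.2}$$

**THEOREM 4.1.** *Assume* F, *and let $d\ge3$ and $s>0$. There is a constant $C$ such that the following holds with probability at least $1-1/n$. For every array $\delta$, every dyadic $b\in[1/m,1]$ and every $\kappa$ with $b(nb^d)^{-1/2}\le\kappa\le(mL^C)^{-1}$,*

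$$\frac{\|U+\delta\|_W-\|U\|_W}{m}\ge\kappa\|\delta\|_W-L^C\Big\{\kappa^2+\Big(\frac{b^{s+2}}{(nb^d)^{1/2}}+\frac1{m^{s+2}}\Big)J_s(\delta)\Big\}. \tag{4.3}$$

PROOF. Work on the event of Theorem 3.1. Put $h=mb$, $\rho=m\kappa$, $J=nm^{-s}J_s(\delta)$ and $\Xi=(1+h^{s+2-d/2})J$. Then $h^{1-d/2}\le\rho\le L^{-C}$ and $E_\sigma(\delta)\le\sigma^sJ$. The claim becomes

$$N(U+\delta)-N(U)\ge\rho N(\delta)-L^C(n\rho^2+\Xi). \tag{4.4}$$

Let $\varepsilon=U$ if $d\ge4$. Let $\varepsilon=\varepsilon^h$ if $d=3$; here $h\ge K^4$ once $C$ is large. Let $\varphi$ be a potential of $\varepsilon$.

(i) *The removed part of the noise.* For $d=3$, write $U-\varepsilon^h$ as $U-\varepsilon^m$ plus the differences $\varepsilon^{2R}-\varepsilon^R$ for $h\le R<m$. Apply (3.5) to the first term and (3.11) to the others. Note also that $N(u)\le m|u|_1$ always, and that $N(u)\le CR|u|_1$ if $u$ sums to zero on cubes of side $2R$. Since $h^{-1/2}\le\rho$, we obtain

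$$N(U-\varepsilon)\lesssim n\rho,\qquad N(U)-N(\varepsilon)-\langle\varphi,U-\varepsilon\rangle\lesssim n\rho^2, \tag{4.5}$$

the second bound by (3.3). For $d\ge4$ both quantities vanish.

(ii) *The linear term.* Let $q_\sigma\in\mathcal P_\sigma$ be a best approximation to $\delta$. Then $q_1=\delta$ and

$$\delta=q_h+\sum_{\sigma<h}(q_\sigma-q_{2\sigma}),\qquad|q_h|_1\le2|\delta|_1,\qquad|q_\sigma-q_{2\sigma}|_1\le C\sigma^sJ. \tag{4.6}$$

For $d\ge4$, (3.7) gives $|\langle\varphi,\delta\rangle|\lesssim h^{2-d/2}|\delta|_1+\Xi$. For $d=3$ the same bound follows from $\|\varphi\|_\infty\lesssim h^{1/2}$. By (4.1) with $\sigma=h$,

$$|\langle\varphi,\delta\rangle|\lesssim\rho N(\delta)+\Xi. \tag{4.7}$$

(iii) *Curvature.* Apply Lemma 2.2 to the array $\varepsilon$ and the perturbation $\delta+U-\varepsilon$, with
$$G=N(U+\delta)-N(\varepsilon)-\langle\varphi,\delta+U-\varepsilon\rangle .$$
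Theorem 3.1 gives $\sum|\varepsilon_i|D_i^2\lesssim n$. For $d=3$ we also have $\sum|U_i-\varepsilon_i|D_i\lesssim n/h\le n\rho$. Together with (4.5), this shows that for $\rho\le t\le1$,

$$N(\delta)\lesssim G/t+tn+|\delta|_1\max_iD_i .$$

If $d\ge4$, then $\max D_i\lesssim1$, and we use (4.1) with $\sigma$ a sufficiently large power of $K$. If $d=3$, then $\max D_i\lesssim h^{1/2}$, and we use (4.1) with $\sigma=h$, recalling that $h^{-1/2}\le L^{-C}$. In both cases the resulting multiple of $N(\delta)$ is absorbed on the left. Thus

$$N(\delta)\lesssim G/t+tn+\Xi. \tag{4.8}$$

(iv) *Conclusion.* Let $A$, a power of $L$, dominate the implied factors in (4.5), (4.7) and (4.8). Then

$$\begin{aligned}
N(U+\delta)-N(U)&=G+\langle\varphi,\delta\rangle-\{N(U)-N(\varepsilon)-\langle\varphi,U-\varepsilon\rangle\}\\
&\ge(t/A-A\rho)N(\delta)-nt^2-An\rho^2-(A+1)\Xi .
\end{aligned}$$

Take $t=A(A+1)\rho$, which is at most 1 when $C$ is large. This proves (4.4). □

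REMARK. When $\kappa=\|\delta\|_W/(2L^C)$ is an allowed value, (4.3) says that the fit rises by at least $m\|\delta\|_W^2/(4L^C)$, less a roughness term. Thus $m=n^{1/d}$ takes the place of the error density at the median in the usual expansion of an $L_1$ fit.

**5. Rates of convergence.** Define

$$\kappa_s=\max\{n^{-(s+1)/(2s+d)},\ n^{-(s+2)/(2d)}\}.$$

The first term attains the maximum exactly when $d\le2s+4$. In Theorem 4.1, take $\kappa=\kappa_s$ and let $b$ be the least dyadic number not below $n^{-1/(2s+d)}$. These values are allowed for $d\ge3$, and they give

$$\|U+\delta\|_W-\|U\|_W\ge m\kappa_s\|\delta\|_W-L^Cm\kappa_s^2\{1+J_s(\delta)\}\qquad\text{for all }\delta. \tag{5.1}$$

**THEOREM 5.1.** *Assume model* (1.1) *and condition* F, *and fix $M<\infty$. The following bounds hold with probability at least $1-1/n$, simultaneously for all $g_0$ with $V_k(g_0)\le M$ and all minimizers $\hat g$ of* (1.3).

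(i) *If $d\ge3$, $k\ge1$ and $\lambda=L^cm\kappa_k^2$ for a sufficiently large constant $c$, then*

$$\|\hat g-g_0\|_W\lesssim\kappa_k,\qquad\|\hat g-g_0\|_1\lesssim\kappa_k^{k/(k+1)}.$$

*In particular, $\|\hat g-g_0\|_1\lesssim n^{-k/(2k+d)}$ for $3\le d\le2k+4$.*

(ii) *If $d\le2$, $k=1$ and $\lambda=n^{-2/(d+2)}$, then $\|\hat g-g_0\|_1\lesssim n^{-1/(d+2)}$.*

PROOF. (i) Put $\delta=g_0-\hat g$. Compare $\hat g$ with $g_0$ in (1.3), and use (5.1) with $s=k$ and $J_k\le CV_k$. For large $c$,

$$m\kappa_k\|\delta\|_W+\lambda V_k(\hat g)\le\lambda M+\tfrac12\lambda\{1+M+V_k(\hat g)\}.$$

Hence $V_k(\hat g)\le1+3M$ and $\|\delta\|_W\lesssim\kappa_k$. Now apply (4.2) with $b$ of order $\kappa_k^{1/(k+1)}$.

(ii) Take a dyadic $b$ of order $n^{-1/(d+2)}$, and let $\bar U$ be the array of averages of $U$ over dyadic cubes of side $b$ in $[0,1]^d$. With the stated probability, all averages over dyadic cubes of side $t$ are $\lesssim(nt^d)^{-1/2}$. Thus $\|\bar U\|_1\lesssim b$ and $V_1(\bar U)\lesssim1$. Telescoping over dyadic scales and using $d\le2$,
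$$\|U-\bar U\|_W\lesssim\sum_{t\le b}t(nt^d)^{-1/2}\lesssim b^2.$$
Compare $\hat g$ with $g_0+\bar U$. The triangle inequality gives $\|g_0+\bar U-\hat g\|_W+\lambda V_1(\hat g)\lesssim b^2$, and (4.2) completes the proof. □

The case $k=1$ is (1.4). For normal errors, the minimax $L_1$ risk over a Hölder ball of order $k$ has the classical order $n^{-k/(2k+d)}$ [see Stone (1982)]. The grid values of such a ball have bounded $V_k$. The rate is therefore optimal, up to logarithms, whenever it takes this form.

We next show that the loss above the critical dimension is real, and that it is larger without integration. Write $\tilde V=nm^{-k}V_k$. Each estimator to be compared minimizes

$$\Phi(Y-g)+\mu\tilde V(g). \tag{5.2}$$

For (1.3), $\Phi=N$ and $\mu=\lambda m^{k+1}$. For the *direct* fits, $\Phi(u)=\frac12\sum u_i^2$ or $\Phi(u)=\sum|u_i|$.

**THEOREM 5.2.** *Assume model* (1.1) *and condition* F, *and fix $\mu_0<\infty$. In each case below there are constants $c,C>0$ and arrays $g_0$ with $V_k(g_0)\le1$ such that the bound holds with probability tending to* 1, *simultaneously for all $\mu\ge0$ outside $(\mu_0,L^C)$ and all minimizers of* (5.2).

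(i) *If $d>2k+4$ and $\Phi=N$, then $\|\hat g-g_0\|_1\ge c\,\kappa_k^{k/(k+1)}$.*

(ii) *If $d>2k$, then either direct fit has $\|\hat g-g_0\|_1\ge c\,n^{-k/(2d)}$.*

PROOF. Take a dyadic $h$ of order $m^{k/(2k+2)}$ in case (i), and of order $m^{1/2}$ in case (ii). In both cases the claimed bound has order $(h/m)^k$. Let
$$g_0(i)=(2\pi)^{-k}(h/m)^k\sin(2\pi i_1/h),$$
and use $s=k$. Then $V_k(g_0)\le1$. A full period of the sine is not a polynomial, so for some $c_1>0$,

$$E_h(g_0)\ge2c_1n(h/m)^k. \tag{5.3}$$

*Large $\mu$.* Let $\psi$ be a subgradient of $\Phi$ at $U$. It consists of the cell averages of a potential, of the $U_i$, or of their signs. With probability tending to 1,
$$|\langle\psi,q\rangle|\lesssim\sigma^{-k}|q|_1\qquad\text{for all }\sigma\text{ and }q\in\mathcal P_\sigma .$$
In case (i) this follows from (3.7). In case (ii), Hoeffding's inequality applied to the orthonormal bases gives the factor $\sigma^{-d/2}\le\sigma^{-k}$. The decomposition (4.6) then yields

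$$|\langle\psi,g\rangle|\lesssim h^{-k}|g|_1+\tilde V(g)\qquad\text{for all }g. \tag{5.4}$$

Also, with probability tending to 1,

$$\Phi(U+g_0)-\Phi(U)-\langle\psi,g_0\rangle\lesssim nm^{-k}. \tag{5.5}$$

In case (i), use (3.3) and (3.6), since $g_0$ sums to zero on cubes of side $h$. In case (ii), the left side is nonnegative and is at most $\frac12\sum g_0(i)^2$ or $2\sum|g_0(i)|\,I(|U_i|\le|g_0(i)|)$. Both have mean at most $Cnm^{-k}$.

Compare $\hat g$ with the zero array, and use $\Phi(Y-\hat g)\ge\Phi(U)+\langle\psi,g_0-\hat g\rangle$. By (5.4) and (5.5),
$$\mu\tilde V(\hat g)\lesssim nm^{-k}+h^{-k}|\hat g|_1+\tilde V(\hat g).$$
Suppose $\|\hat g-g_0\|_1\le c_1(h/m)^k$. Then $h^{-k}|\hat g|_1\le Cnm^{-k}$. For $\mu\ge L^C$ with $C$ large, it follows that $\tilde V(\hat g)=o(nm^{-k})$. Hence $E_h(\hat g)=o(n(h/m)^k)$, which contradicts (5.3).

*Small $\mu$.* Suppose $\mu\le\mu_0$. By optimality, some subgradient $\hat\psi$ of $\Phi$ at $Y-\hat g$ satisfies $|\langle\hat\psi,g\rangle|\le\mu_0\tilde V(g)$ for all $g$. Divide $\Omega$ into cubes of a large fixed side $\sigma$. With probability tending to 1, a fixed positive fraction of them have all $U_i\ge1$. It suffices to bound $\int_S|\hat g-g_0|$ below on each such cube $S$.

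For a direct fit, take $g$ to be the indicator of $S$, for which $\tilde V(g)\le C\sigma^{d-1}$. Some cell of $S$ then has $\hat\psi_i\le\frac12$. At that cell $Y_i-\hat g(i)\le\frac12$, so $\hat g(i)-g_0(i)\ge\frac12$.

For $\Phi=N$, the subgradient consists of the cell averages of a potential $\chi$ of $Y-\hat g$. Taking $g$ to be the indicator of one cell shows that $\|\chi\|_\infty\le M_0$, a constant independent of $\sigma$. Let
$$f=(\operatorname{dist}(\cdot,S^c)-M_0-\chi)^+ .$$
This function vanishes outside $S$, and $\chi+f$ is admissible. Hence $\langle f,Y-\hat g\rangle\le0$, and
$$\int f\le\langle f,U\rangle\le\langle f,\hat g-g_0\rangle\le\sigma\int_S|\hat g-g_0|.$$
For $\sigma$ large, $\int f\ge1$. □

For $k=1$ and every $d\ge3$, the upper bound (1.4) is smaller by a power of $n$ than the lower bound for the direct fits. This is the gain from integrating the data.

Finally, Theorem 4.1 applies without a penalty, and the fitting class need not be convex.

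**THEOREM 5.3.** *Assume model* (1.1) *and condition* F, *and let $d\ge3$, $s>0$ and $M<\infty$. Let $\mathcal G$ be any set of arrays containing $g_0$, and let $\hat g\in\mathcal G$ satisfy $\|Y-\hat g\|_W\le\|Y-g_0\|_W$. The following hold with probability at least $1-1/n$.*

(i) *If $J_s\le M$ on $\mathcal G$, then $\|\hat g-g_0\|_W\lesssim\kappa_s$ and $\|\hat g-g_0\|_1\lesssim\kappa_s^{s/(s+1)}$.*

(ii) *If $s\ge d/2-2$ and $J_s(g-g_0)\le M\|g-g_0\|_W$ for all $g\in\mathcal G$, then $\|\hat g-g_0\|_W\lesssim n^{-1/2}$ and $\|\hat g-g_0\|_1\lesssim n^{-1/2}$.*

PROOF. With $\delta=g_0-\hat g$, the left sides of (4.3) and (5.1) are nonpositive. Part (i) follows from (5.1) and (4.2).

For (ii), we may assume $M\ge1$. Use (4.3) with $b=1$ and $\kappa=4ML^Cn^{-1/2}$. Since $m^{-s-2}\le n^{-1/2}$, the roughness term is at most $\kappa\|\delta\|_W/2$. Therefore $\|\delta\|_W\le2L^C\kappa$. The $L_1$ bound follows from (4.2) with $b=1$. □

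REMARKS. (i) Theorem 5.3(ii) covers a parametric family $g_\theta$ if $\theta\mapsto g_\theta$ is Lipschitz into a Hölder space of positive order $s\ge d/2-2$ and $\|g_\theta-g_{\theta_0}\|_W\ge c|\theta-\theta_0|$. It then gives $|\hat\theta-\theta_0|\lesssim n^{-1/2}$. A linear model with a fixed set of linearly independent smooth regressors is an example.

(ii) The powers of $\log n$ have not been optimized. Theorem 5.2 says nothing about $\mu\in(\mu_0,L^C)$. For large $n$, it does cover every smoothing parameter that is a constant times a power of $n$.

(iii) Symmetry of the errors is needed in our argument for step (c) of Theorem 3.1. Portnoy also applied his device to an empirical distribution function. There the noise is atomic and asymmetric, so the present results do not cover that problem, nor the i.i.d. sampling question of Bernton et al. (2019).
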